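\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{indentfirst}

\begin{document}

\title{Dynamical typicality in classical lattice systems\\ from a second-moment inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a deterministic lattice system whose variables are initially independent and bounded, and whose total response to a change of one initial variable is, at each fixed time, bounded uniformly in the site, the initial state and the system size. Nessi and Reimann showed that every macroscopic observable of such a system concentrates around its mean at each fixed time, with explicit bounds on the tails and on the variance. Their proof invokes the inequalities of McDiarmid and of Efron and Stein. We give a self-contained proof with the same constants. It rests on one quadratic inequality, followed by repeated squaring, and needs neither Hoeffding's lemma, nor martingale differences, nor a change of measure. We illustrate the result with nearest-neighbor coupled map lattices, where the local map may be discontinuous, and with coupled rotors, where the normalized interaction may follow any power law.
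\end{abstract}

\section{Introduction}
\label{sec:intro}

Repeated runs of a macroscopic experiment start from different microscopic states, and yet they usually produce the same curves, even far from equilibrium. This insensitivity to the details of the preparation is known as \textit{dynamical typicality}. It was first established for quantum many-body systems~\cite{bartsch}, and was later studied for classical models with binary variables~\cite{nessi}.

Nessi and Reimann~\cite{nr} extended it to deterministic lattice systems with continuous variables. They assume independent and bounded initial variables, an observable that depends weakly on each variable, and a uniformly summable response to local perturbations. By the chain rule, the evolved observable then depends weakly on each initial variable. Their main result follows by quoting McDiarmid's inequality~\cite{mcdiarmid} for the tails and the Efron--Stein inequality~\cite{blm} for the variance. The probabilistic work thus lies entirely in the quoted theorems, and this is the part we simplify.

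The shortest route to McDiarmid's inequality that we know of applies Hoeffding's lemma~\cite{hoeffding} to one variable after another, by induction or along a martingale. That lemma needs a proof of its own. One either reduces to a two-point distribution or introduces a family of exponentially tilted measures. One then computes and bounds the second derivative of the logarithm of the generating function, and integrates twice. Other routes use entropy~\cite{maurer}, transportation inequalities~\cite{blm} or Stein transforms~\cite{arenas}.

Our observation is that it suffices to compare the second moment of a positive random variable with the square of its mean. This takes only a quadratic inequality, and repeated squaring then produces Gaussian tails with no loss in the constant. Both ingredients are classical. The first is the reverse Cauchy--Schwarz inequality of P\'olya and Szeg\H{o}, a form of Kantorovich's inequality, for which we use the standard proof~\cite{diaz}. The second is the iteration by which Aida and Stroock~\cite{aida} derived exponential tails from a Poincar\'e inequality (see also Chapter~3 of Ref.~\cite{blm}). Our contribution is their combination, which we have not found in the literature. The general bounds that result from it are the known ones.

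Section~\ref{sec:general} contains the complete proof, first for a general function of independent variables and then for the dynamics. Section~\ref{sec:examples} revisits the two models of Ref.~\cite{nr} and is not needed for the proof. Section~\ref{sec:conclusions} compares the argument with the usual one.

\section{General results}
\label{sec:general}

\subsection{Concentration of measure from second moments}
\label{sec:com}

Let $z_1,\dots,z_n$ be independent random variables with values in intervals $X_1,\dots,X_n$. Let $F$ be a measurable real function on $X_1\times\dots\times X_n$ such that
\begin{equation}
\label{eq:diff}
|F(\vec z)-F(\vec z\,')|\le c_i
\quad\text{whenever $\vec z$ and $\vec z\,'$ differ only in the $i$-th entry.}
\end{equation}
Then $F$ is bounded, and after subtracting a constant we may assume $E[F]=0$. We put
\begin{equation}
M(\lambda):=E[e^{\lambda F}],\qquad \sigma^2:=\frac14\sum_{i=1}^n c_i^2 ,
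\end{equation}
and exclude the trivial case $\sigma=0$, in which $F$ is constant.

\textit{One variable.} Let $Y$ be a positive random variable whose values differ by at most a factor $e^{2h}$, so that $ae^{-h}\le Y\le ae^{h}$ for some $a>0$. Averaging the inequality $(Y-ae^{-h})(Y-ae^{h})\le0$ gives
\begin{equation}
\label{eq:one}
E[Y^2]\;\le\;2a\cosh(h)\,E[Y]-a^2\;\le\;\cosh^2(h)\,E[Y]^2\;\le\;e^{h^2}E[Y]^2 .
\end{equation}
The second step is $2ab-a^2\le b^2$. The third is $\cosh h\le e^{h^2/2}$, which holds term by term in the power series.

\textit{All variables.} Fix $\lambda\in\mathbb R$, let $Y_0:=e^{\lambda F}$, and let $Y_i$ be the average of $Y_{i-1}$ over $z_i$. By independence, $Y_n=M(\lambda)$. According to (\ref{eq:diff}), a change of $z_i$ multiplies $Y_0$ by at most $e^{|\lambda|c_i}$. The same is true of $Y_{i-1}$, which is an average of $Y_0$ over other variables. We may therefore apply (\ref{eq:one}), with $h=|\lambda|c_i/2$, to $Y_{i-1}$ as a function of $z_i$ alone. Averaging the result over the remaining variables gives $E[Y_{i-1}^2]\le e^{\lambda^2c_i^2/4}E[Y_i^2]$. These $n$ inequalities combine to
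\begin{equation}
\label{eq:double}
M(2\lambda)\le e^{\sigma^2\lambda^2}M(\lambda)^2 .
\end{equation}

\textit{Repeated squaring.} In terms of $R(\lambda):=e^{-\sigma^2\lambda^2/2}M(\lambda)$, Eq.~(\ref{eq:double}) reads $R(2\lambda)\le R(\lambda)^2$. Since $F$ is bounded and has mean zero, the exponential series gives
\begin{equation}
\label{eq:series}
R(s)=1+\tfrac12\left(\mathrm{Var}[F]-\sigma^2\right)s^2+O(|s|^3)\qquad(s\to0).
\end{equation}
Hence, for every fixed real $\lambda$,
\begin{equation}
\label{eq:R}
R(\lambda)\;\le\;R(\lambda/2^k)^{2^k}=\left(1+O(4^{-k})\right)^{2^k}\xrightarrow[k\to\infty]{}1 .
\end{equation}

Thus $R\le1$ everywhere, and both concentration bounds can be read off. In Eq.~(\ref{eq:series}) the coefficient of $s^2$ cannot be positive, so
\begin{equation}
\label{eq:var}
\mathrm{Var}[F]\le\sigma^2 .
\end{equation}
For $\epsilon>0$, Markov's inequality with $\lambda=\epsilon/\sigma^2$ yields
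\begin{equation}
\label{eq:tail}
\mathrm{Prob}(|F|\ge\epsilon)\le e^{-\lambda\epsilon}\left[M(\lambda)+M(-\lambda)\right]
\le 2e^{-\lambda\epsilon+\sigma^2\lambda^2/2}=2e^{-\epsilon^2/(2\sigma^2)} .
\end{equation}

\subsection{Application to the dynamics of classical lattice systems}
\label{sec:dyn}

We now turn to the setting of Ref.~\cite{nr}. The state $\vec x=(x_1,\dots,x_n)$ ranges over a product of intervals and evolves as $\vec x(t)=\Phi_t(\vec x(0))$, in discrete or continuous time. We fix $t\ge0$ and make three assumptions.

First, the initial variables $x_i(0)$ are independent and lie in bounded intervals $X_i$ of length $|X_i|$. Their distributions are otherwise arbitrary, and boundedness is required only at time zero.

Second, the observable $g$ is differentiable, and throughout the state space
\begin{equation}
\label{eq:L}
\left|\frac{\partial g}{\partial x_j}\right|\le L\qquad(j=1,\dots,n).
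\end{equation}

Third, $\Phi_t$ is differentiable, and for all $\vec x(0)\in\mathbb X:=X_1\times\dots\times X_n$
\begin{equation}
\label{eq:K}
\sum_{j=1}^n\left|\frac{\partial x_j(t)}{\partial x_i(0)}\right|\le K_i(t)\qquad(i=1,\dots,n).
\end{equation}

Following Ref.~\cite{nr}, we regard $g_t:=g\circ\Phi_t$ as a function of the initial state and apply the chain rule:
\begin{equation}
\left|\frac{\partial g_t}{\partial x_i(0)}\right|
=\left|\sum_{j=1}^n\frac{\partial g}{\partial x_j}(\vec x(t))\,\frac{\partial x_j(t)}{\partial x_i(0)}\right|\le L\,K_i(t).
\end{equation}
By the mean value theorem, $F=g_t-E[g_t]$ satisfies (\ref{eq:diff}) with the constants
\begin{equation}
\label{eq:c}
c_i(t):=L\,K_i(t)\,|X_i| .
\end{equation}
Equations (\ref{eq:tail}) and (\ref{eq:var}) therefore give, for every $n$ and every $\epsilon>0$,
\begin{align}
\label{eq:main}
\mathrm{Prob}\left(|g_t-E[g_t]|\ge\epsilon\right)&\le2\exp\left\{-\frac{2\epsilon^2}{\sum_{i=1}^nc_i(t)^2}\right\},\\
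\label{eq:mainvar}
\mathrm{Var}[g_t]&\le\frac14\sum_{i=1}^nc_i(t)^2 .
\end{align}
These are Eqs.~(21) and (22) of Ref.~\cite{nr}, with the same constants.

Finally, let the system size grow. The observable is called \textit{macroscopic} if $L^2\sum_i|X_i|^2\to0$ as $n\to\infty$. Here we allow $L$ to depend on $n$, as it does in both examples of Ref.~\cite{nr}, where $L\propto1/n$. As in that work, suppose that $K_i(t)\le K_{\max}(t)$, with $K_{\max}(t)$ finite and independent of $i$ and $n$. For a macroscopic observable we then have
\begin{equation}
\sum_{i=1}^nc_i(t)^2\le K_{\max}(t)^2\,L^2\sum_{i=1}^n|X_i|^2\xrightarrow[n\to\infty]{}0 .
\end{equation}
The right-hand sides of (\ref{eq:main}) and (\ref{eq:mainvar}) thus tend to zero at every fixed $t$ and $\epsilon$. This is dynamical typicality, and the proof of the main result of Ref.~\cite{nr} is complete.

\section{Examples}
\label{sec:examples}

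In concrete models it can be easier to compare two trajectories than to estimate derivatives. Write $\|\vec x\|:=\sum_j|x_j|$. Condition (\ref{eq:L}) implies $|g(\vec x)-g(\vec y)|\le L\|\vec x-\vec y\|$. Hence (\ref{eq:diff}) still holds with the constants (\ref{eq:c}) if, instead of the third assumption, $\Phi_t$ is merely measurable and
\begin{equation}
\label{eq:finite}
\|\Phi_t(\vec x)-\Phi_t(\vec y)\|\le K_i(t)\,|X_i|
\quad\text{whenever $\vec x,\vec y\in\mathbb X$ differ only in the $i$-th entry.}
\end{equation}
The bounds (\ref{eq:main}) and (\ref{eq:mainvar}) then follow as before.

\subsection{Coupled map lattices on a ring}

Let $X$ be a bounded interval, $f:X\to X$ a measurable map and $0<\gamma\le1$. With site indices taken modulo $n$, consider
\begin{equation}
x_i(t+1)=(1-\gamma)f(x_i(t))+\frac\gamma2\left[f(x_{i-1}(t))+f(x_{i+1}(t))\right],
\end{equation}
with independent initial values in $X_i=X$.

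We use the light-cone counting familiar from cellular automata. Let $t\ge1$. Two trajectories that initially differ at one site differ at no more than $2t-1$ sites at time $t-1$. After $f$ has been applied at each site, their distance is therefore at most $(2t-1)|X|$. The subsequent averaging over neighbors does not increase this distance. Thus (\ref{eq:finite}) holds with $K_i(t)=2t-1$.

For instance, take $X=[0,1)$ and the rugosity $w^2=\frac1n\sum_i(x_i-\bar x)^2$, where $\bar x=\frac1n\sum_ix_i$. Since $\partial w^2/\partial x_i=2(x_i-\bar x)/n$, we can choose $L=2/n$. For $t\ge1$ we obtain
\begin{equation}
\mathrm{Prob}\left(|w_t^2-E[w_t^2]|\ge\epsilon\right)\le2\exp\left\{-\frac{n\epsilon^2}{2(2t-1)^2}\right\},
\qquad
\mathrm{Var}[w^2_t]\le\frac{(2t-1)^2}{n}.
\end{equation}

For the Bernoulli map $f(x)=2x \bmod 1$, Ref.~\cite{nr} infers $K_i(t)=2^t$ from the fact that $|f'|=2$ almost everywhere. Such a derivative bound does not by itself control differences across a jump. Since $2t-1\le2^t$ for integers $t\ge1$, the counting argument justifies that choice and improves on it.

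\subsection{Chains of coupled rotors}

The second model consists of $N\ge2$ rotors with Hamiltonian
\begin{equation}
H=\sum_{i=1}^N\frac{p_i^2}{2}+Nu,\qquad
u:=-\frac1{2N}\sum_{i\ne j}J_{ij}\cos(q_i-q_j),\qquad
J_{ij}:=\frac{J_N}{|i-j|^\alpha}.
\end{equation}
As in Ref.~\cite{nr}, $J_N$ is normalized so that $\max_i\sum_{j(\ne i)}|J_{ij}|=|J|$, with $J$ fixed. We let the angles run over the real line, and draw the $n=2N$ initial variables independently from intervals of length at most $\ell$.

The equations of motion are $\dot q_i=p_i$ and $\dot p_i=-\sum_{j(\ne i)}J_{ij}\sin(q_i-q_j)$. If $\delta$ denotes the difference between two states, then
\begin{equation}
\sum_i|\delta\dot p_i|\le\sum_{i\ne j}|J_{ij}|\left(|\delta q_i|+|\delta q_j|\right)\le2|J|\sum_i|\delta q_i| .
\end{equation}
The vector field is therefore Lipschitz in the norm $\|\cdot\|$, with constant $\kappa:=\max\{1,2|J|\}$. Gr\"onwall's inequality gives $\|\delta\vec x(t)\|\le e^{\kappa t}\|\delta\vec x(0)\|$, a stability estimate of the kind used in mean-field theory~\cite{dobrushin}. Hence (\ref{eq:finite}) holds with $K_i(t)=e^{\kappa t}$.

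The potential energy density $u$ satisfies (\ref{eq:L}) with $L=|J|/N$. It therefore obeys (\ref{eq:main}) and (\ref{eq:mainvar}) with
\begin{equation}
\sum_{i=1}^{2N}c_i(t)^2\le\frac{2J^2\ell^2e^{2\kappa t}}{N}.
\end{equation}
This holds for every $\alpha$. In Ref.~\cite{nr}, the case $\alpha>1$ is derived from the propagation bounds of Ref.~\cite{metivier}, and typicality for $\alpha<1$ is observed numerically.

\section{Summary and Conclusions}
\label{sec:conclusions}

We have proved the tail and variance bounds of Nessi and Reimann under their assumptions: independent and bounded initial variables, the derivative bound (\ref{eq:L}) on the observable, and the response bound (\ref{eq:K}) on the dynamics. No concentration theorem was used as an input.

The chain rule, the averaging over one variable at a time and Markov's inequality are shared with the usual proof, and reading a variance bound off a generating function is standard. The simplification concerns the analytic core. Hoeffding's lemma, with its auxiliary distributions and its estimate of a second derivative, is replaced by the algebra in (\ref{eq:one}) and the one-line iteration (\ref{eq:R}). The gain in length over the most compressed textbook argument is modest. The main gain is that every step in section~\ref{sec:com} is an elementary inequality or a use of the exponential series, under the original probability measure.

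It is worth noting why the iteration loses nothing here. When it starts from a Poincar\'e inequality, as in Ref.~\cite{aida}, the prefactor in (\ref{eq:double}) has the form $(1-C\lambda^2)^{-1}$. This restricts $\lambda$ to a bounded range and leads only to exponential tails. Our prefactor $e^{\sigma^2\lambda^2}$ is valid for all $\lambda$, and it equals the ratio $M(2\lambda)/M(\lambda)^2$ for a Gaussian variable of variance $\sigma^2$. Repeated squaring therefore returns exactly the Gaussian bound.

\begin{thebibliography}{99}

\bibitem{bartsch}
C.~Bartsch and J.~Gemmer, \textit{Dynamical typicality of quantum expectation values}, Phys. Rev. Lett. \textbf{102}, 110403 (2009).

\bibitem{nessi}
N.~Nessi, \textit{Typicality from concentration of measure in models with binary state variables}, arXiv:2403.19832.

\bibitem{nr}
N.~Nessi and P.~Reimann, \textit{Dynamical typicality in classical lattice systems}, arXiv:2510.24521.

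\bibitem{mcdiarmid}
C.~McDiarmid, \textit{On the method of bounded differences}, in Surveys in Combinatorics 1989 (Cambridge University Press, 1989), p.~148.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart, \textit{Concentration Inequalities: A Nonasymptotic Theory of Independence} (Oxford University Press, 2013).

\bibitem{hoeffding}
W.~Hoeffding, \textit{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\bibitem{maurer}
A.~Maurer, \textit{Thermodynamics and concentration}, Bernoulli \textbf{18}, 434 (2012).

\bibitem{arenas}
S.~Arenas-Velilla and E.~Joly, \textit{On the links between Stein transforms and concentration inequalities for dependent random variables}, arXiv:2211.13211.

\bibitem{diaz}
J.~B.~Diaz and F.~T.~Metcalf, \textit{Stronger forms of a class of inequalities of G.~P\'olya--G.~Szeg\H{o}, and L.~V.~Kantorovich}, Bull. Amer. Math. Soc. \textbf{69}, 415 (1963).

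\bibitem{aida}
S.~Aida and D.~Stroock, \textit{Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities}, Math. Res. Lett. \textbf{1}, 75 (1994).

\bibitem{dobrushin}
R.~L.~Dobrushin, \textit{Vlasov equations}, Funct. Anal. Appl. \textbf{13}, 115 (1979).

\bibitem{metivier}
D.~M\'etivier, R.~Bachelard, and M.~Kastner, \textit{Spreading of perturbations in long-range interacting classical lattice models}, Phys. Rev. Lett. \textbf{112}, 210601 (2014).

\end{thebibliography}

\end{document}
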